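\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{AS}
\newcommand{\asref}[1]{AS\ref{#1}}
\DeclareMathOperator{\E}{E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\bigO}{\mathcal O}
\newcommand{\tW}{\widetilde W}

\title{The running effective sample size certifies\\ data-tempered sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a finite sample error bound for sequential Monte Carlo (SMC) that is computed from the output of the algorithm. It assumes nothing about mixing times, importance weights, modes or dimension. We run independent copies of any unbiased sampler that takes in the data one observation at a time, and raise an alarm if one copy acquires more than a fraction $\lambda$ of the total weight on a real or a simulated observation. Suppose the data are generated by the model. Then with probability $1-\delta$, either the alarm is raised or the pooled estimates of a posterior expectation and of the marginal likelihood have error at most $\sqrt{2\log(16/\delta)/\mathrm{ESS}}+\bigO(\lambda/\delta)$, where ESS is the observed effective sample size. Conversely, the alarm is unlikely whenever the pooled marginal likelihood is accurate. When single observations have bounded likelihood ratios, it is enough to record the running minimum of the ESS, and the same argument justifies the unmodified ESS rule for adaptive data tempering. The corresponding statement for likelihood tempering is false. The proofs treat the data as the output of one additional, hidden copy of the sampler.
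\end{abstract}

\section{Introduction}
Sequential Monte Carlo (SMC) approximates a posterior distribution by carrying weighted particles along a path of interpolating distributions. The two standard paths are tempering, which raises the likelihood to an increasing power \cite{Neal,DDJ}, and data tempering, which adds the observations in turn \cite{KLW,Chopin}. Marion, Mathews and Schmidler \cite{MMS1,MMS2} bounded the finite sample error of SMC in terms of the distances between adjacent distributions and the mixing times of the Markov kernels. Le Fay, Chopin and Vihola \cite{LCV} recently extended these bounds to waste-free samplers and normalizing constants. A user rarely knows either input, and the experiments in \cite{MMS2} are run without a bound on the mixing time for this reason. In practice a run is judged by its effective sample size (ESS), or by the agreement of independent runs. Neither check comes with a guarantee, since all the particles in all the runs may have missed the same region. Chatterjee and Diaconis \cite{CD} showed that diagnostics based on the empirical variance can be badly misleading. They proposed the largest normalized weight in its place, proved that its smallness is necessary for accuracy, and asked when it is sufficient.

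In the first part of this paper we show that, along the data-tempered path, such a check is a guarantee. We run $N$ independent copies of a sampler and follow the largest normalized weight among them as the observations arrive. If it stays small, including on simulated next observations, then the pooled estimates are as accurate as the observed ESS suggests. The sampler may be a static SMC algorithm with arbitrary invariant kernels or a bootstrap particle filter. The one statistical assumption is that the data are drawn from the model, so the guarantee has the same form as the coverage of a Bayesian credible interval. We also prove a converse, and conclude that passing the check is necessary and sufficient for consistent estimation of the marginal likelihood.

The argument is short. For each value of its random seed, a sequential sampler defines a probability distribution for the data. Unbiasedness says that these distributions average to the true marginal distribution. We may therefore suppose that the data were produced by one more copy of the sampler, which we cannot see. The visible copies miss posterior mass when this hidden copy outweighs them. Now consider the first of the $N+1$ copies whose weight becomes appreciable. By Bayes' rule, the chance that it is the hidden copy equals its weight at that moment, which is still small. So the first copy to stand out is almost always a visible one.

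The second part of the paper concerns path selection. We show that tempering admits no such guarantee: the ESS can stay near $N/2$ at every temperature while half of the posterior is missed. For data tempering we obtain a randomized approximation scheme that needs no knowledge of the mixing times. Finally, it is asked in \cite{MMS2} whether steps may be selected by the ESS alone, without the extra condition used in their proof. We show that they may, for data tempering with model-generated data and bounded single-observation likelihood ratios.

\section{Sequential Monte Carlo error bounds}\label{sec:main}
We fix notation, describe the samplers and the monitor, and then state the main results.

\subsection{Notation}
The observations $Y_1,\ldots,Y_n$ take values in a standard Borel space with a $\sigma$-finite reference measure. A Bayesian model assigns them marginal densities $Z_k=Z_k(y_{1:k})$, with $Z_0=1$. We write $\pi_k$ for the posterior distribution given $y_{1:k}$ of the unknown quantity, which may be a static parameter or the hidden state at time $k$. All functions are jointly measurable, and test functions $f$ take values in $[0,1]$.

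\begin{assumption}\label{as:model}
$Y_{1:n}$ has density $Z_n$ and is independent of the random numbers used by the algorithm.
\end{assumption}

Unless stated otherwise, probabilities are taken over both the data and the algorithm.

\subsection{Sequential Monte Carlo}\label{sec:smc}
We collect the random numbers used by one run of a sampler into a seed $U\sim\nu$. Only two properties of the sampler are needed.

\begin{assumption}\label{as:sampler}
\emph{(i)} Before reading $y_k$ the sampler forms a probability density $\hat p_k(\,\cdot\mid U,y_{1:k-1})$, and its estimate of $Z_k$ is $\hat Z_k=\prod_{i\le k}\hat p_i(y_i\mid U,y_{1:i-1})$.
\emph{(ii)} After reading $y_k$ it forms a probability measure $\hat\pi_k$, depending on $U$ and $y_{1:k}$, such that for all $y_{1:k}$ and $f$,
\[
\int \hat Z_k\,\hat\pi_k(f)\,d\nu=Z_k\,\pi_k(f).
\]
\end{assumption}

Part (ii) is the usual unbiasedness of particle methods \cite{DelMoral}. Both parts hold for the bootstrap particle filter. They also hold for data-tempered SMC with any number $M\ge1$ of particles and any $\pi_k$-invariant kernels, however slowly these mix (Appendix~\ref{app:unbiased}). In both cases $\hat p_k$ is the weighted average of the particles' likelihoods. Importance sampling from the prior is the case of one particle and no moves.

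The times of the moves and the tuning of the kernels may depend on the data read so far. They may also be chosen adaptively by a pilot run that reads the data concurrently, as in the two stage procedure of \cite{DG}. Our results then apply conditionally on the pilot's seed.

We run $N$ copies of the sampler, called \emph{replicas}, on the same data with independent seeds $U^1,\ldots,U^N$. Their normalized weights, pooled estimates and relative effective sample size (RESS) are
\[
W_k^j=\frac{\hat Z_k^j}{\sum_i\hat Z_k^i},\qquad
\bar Z_k=\frac1N\sum_j\hat Z_k^j,\qquad
\bar\pi_k=\sum_jW_k^j\hat\pi_k^j,\qquad
E_k=\frac{1}{N\sum_j(W_k^j)^2}.
\]
The ESS is $NE_k$.

\subsection{Monitoring the weights}
Fix a threshold $\lambda\in[1/N,1)$. For $k=1,\ldots,n$, until an alarm is raised, the \emph{monitor} does the following.
\begin{itemize}
\item[(i)] \emph{Probe.} Independently for each $j$, with probability $W_{k-1}^j/\lambda$, simulate an observation $y\sim\hat p_k^j$. Raise the alarm if it would give replica $j$ a weight above $\lambda$, that is, if
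\[
\hat Z_{k-1}^j\,\hat p_k^j(y)>\lambda\sum_i\hat Z_{k-1}^i\,\hat p_k^i(y).
\]
The simulated observations are then discarded.
\item[(ii)] \emph{Update.} Pass $Y_k$ to every replica. Raise the alarm if $\bar Z_k=0$ or $\max_jW_k^j>\lambda$.
\end{itemize}
Let $\tau$ be the time of the alarm, with $\tau=\infty$ if there is none. There are $1/\lambda$ probes per observation on average. Each evaluates the $N$ predictive densities at one point and uses no Markov transitions.

The probes protect against a single, very informative observation. They can be omitted under the following condition, which holds for the samplers above if the likelihood of one observation varies by at most a factor $B$ over the unknown quantity. An example is binary regression with success probabilities in $[1/B,1-1/B]$.

\begin{assumption}\label{as:ratio}
$\hat p_k(y\mid u,y_{1:k-1})\le B\,\hat p_k(y\mid u',y_{1:k-1})$ for all $k,y,u,u'$ and $y_{1:k-1}$.
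\end{assumption}

This allows the accumulated weights to differ by a factor $B^k$. We call the monitor without step (i) the \emph{plain monitor}.

\subsection{Error bounds for monitored SMC}
\begin{theorem}[Error bound for monitored SMC]\label{thm:sound}
Assume \asref{as:model} and \asref{as:sampler}. Put $\kappa=2$ for the monitor, or $\kappa=B$ for the plain monitor under \asref{as:ratio}. Fix $f$, $\delta\in(0,1)$ and $x_1,\ldots,x_n\in(0,\infty]$ with $\sum_ke^{-x_k}\le\delta/16$, and let
\[
r_k=\sqrt{\frac{2x_k}{NE_k}}+13\lambda x_k+\frac{4\kappa\lambda}{\delta}.
\]
With probability at least $1-\delta$, every $k\le n$ with $k<\tau$ and $r_k\le1$ satisfies
\[
|\bar\pi_k(f)-\pi_k(f)|\le r_k\qquad\text{and}\qquad |Z_k/\bar Z_k-1|\le r_k .
\]
\end{theorem}

The proof is given in Appendices~\ref{app:hidden} and~\ref{app:sound}. Every quantity in $r_k$ is either observed or chosen by the user. For the final posterior alone, take $x_n=\log(16/\delta)$ and the other $x_k$ infinite; the bound then does not depend on $n$. The choice $x_k=\log(16k(k+1)/\delta)$ gives intervals valid at all times simultaneously.

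Since $\max_jW_k^j\le(NE_k)^{-1/2}$, taking $\lambda=(\cE N)^{-1/2}$ gives a statement about the RESS alone.

\begin{corollary}[The running RESS]\label{cor:ress}
Assume \asref{as:model}--\asref{as:ratio}. For any $f$, $\cE\in(0,1]$ and $\delta\in(0,1)$,
\[
\Pr\Big(\min_{k\le n}E_k\ge\cE\ \text{ and }\ |\bar\pi_n(f)-\pi_n(f)|>\frac{14\log(16/\delta)+4B/\delta}{\sqrt{\cE N}}\Big)\le\delta .
\]
\end{corollary}

The ESS is commonly read as an equivalent number of independent posterior draws. Corollary~\ref{cor:ress} shows that this reading gives a valid error bound, up to a constant, provided one uses the smallest ESS seen along the path.

To our knowledge these are the first finite sample error bounds for SMC that can be evaluated from the output for an arbitrary model and arbitrary invariant kernels. Whiteley, Lee and Heine \cite{WLH} and Huggins and Roy \cite{HR} derive error bounds from control of an ESS, but their bounds also involve regularity constants of the model. The variance estimators of \cite{ChanLai,LW} and the standard errors from independent groups of particles in \cite{DG} are justified as the number of particles grows. The coupling diagnostics of \cite{CorDau} for Markov chains give weights that are consistent in the same sense. Bidirectional Monte Carlo \cite{GGA,GAR} also relies on model-generated data. It needs an exact posterior draw, which is available when the data were simulated by the user. Elvira, M\'iguez and Djuri\'c \cite{EMD} assess a particle filter by ranking each observation among simulated ones, which tests the calibration of its predictions.

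Several ingredients of the proof are known. Kong, Liu and Wong \cite{KLW} observed that the weights form a martingale when the data are treated as random. The law of our hidden replica is the size-biased law that underlies particle MCMC \cite{ADH}. Placing the true parameter among independent prior draws is a standard device in experimental design \cite{Foster}, and symmetry between seen and unseen points is the basis of conformal prediction \cite{VGS}. The new step is to use this symmetry at the first time any weight becomes large.

Some assumption on the data is unavoidable. Put prior mass $N^{-2}$ on a coin with bias $3/4$ and the rest on a fair coin, and let the data be a long run of heads. With probability at least $1-1/N$, all of $N$ prior draws are the fair coin, and their output carries no sign of the error. Theorem~\ref{thm:sound} does tolerate moderate departures from \asref{as:model}. If the data have density $gZ_n$ with $\int g^2Z_n\le D$, the failure probability is at most $\sqrt{D\delta}$ by the Cauchy--Schwarz inequality. By Markov's inequality, it is at most $\sqrt\delta$ under every fixed parameter value outside a set of prior mass $\sqrt\delta$.

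\subsection{Bounds on the probability of an alarm}
Theorem~\ref{thm:sound} would be of little use if accurate samplers raised the alarm. Our second result shows that they do not. Let $R_n=\hat Z_n/Z_n$ for a single replica, and define
\[
\psi(a)=\E\big[R_n\one\{R_n>a\}\big],\qquad \varepsilon_N=\E\big|\bar Z_n/Z_n-1\big| .
\]

\begin{theorem}[Accurate samplers pass the monitor]\label{thm:complete}
Assume \asref{as:model} and \asref{as:sampler}. For either monitor,
\[
\Pr(\tau\le n)\le\frac{20}{\lambda}\,\inf_{a>0}\Big(\psi(a)+\frac aN\Big)
\qquad\text{and}\qquad
\Pr(\tau\le n)\le\frac{120}{\lambda}\Big(\varepsilon_N^{1/3}+\frac1N\Big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:complete}. Both bounds involve the final time only, so there is no penalty for checking $n$ times. Suppose for example that $\E R_n^3$ is bounded. Then $\lambda=N^{-3/5}$ makes the probability of an alarm tend to zero, and the terms of $r_n$ that contain $\lambda$ are $o(N^{-1/2})$.

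\begin{corollary}[A necessary and sufficient diagnostic]\label{cor:iff}
Consider any sequence of models, horizons $n$ and samplers satisfying \asref{as:model} and \asref{as:sampler}, with $N\to\infty$. Then $\bar Z_n/Z_n\to1$ in probability if and only if the monitor has $\Pr(\tau\le n)\to0$ for every fixed $\lambda$. If \asref{as:ratio} holds with a fixed $B$, the same is true of the plain monitor.
\end{corollary}

This answers the question of \cite{CD} in the setting of sequential Bayesian inference. The largest normalized weight is a sufficient diagnostic when it is followed along the whole data path.

\section{Path selection and complexity}\label{sec:paths}
Bounds stated in terms of $L_2$ distances and mixing times apply to any path. Theorem~\ref{thm:sound} depends on the path, as the first example in this section shows. We then use the theorem to remove the need to know the mixing times. Proofs are in Appendix~\ref{app:examples}.

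\subsection{Tempering example}
Let the parameter be $x\in\{*\}\cup\{0,1\}^n$, with prior mass $1-q$ on $*$ and mass $q$ spread uniformly over the cube. Given $x=*$, the observations are fair coin flips. Given $x$ in the cube, they are independent with $\Pr(Y_k=x_k)=3/4$. Then \asref{as:ratio} holds with $B=3$. For every data set, $Z_n=2^{-n}$ and $\pi_n(*)=1-q$. Let each replica be one draw from the prior, and take $n=\lceil100\log N\rceil$.

\begin{proposition}[Tempered weights give no certificate]\label{prop:temper}
Let $N\to\infty$.
\begin{itemize}
\item[(a)] If $q=1/2$, then with probability tending to one the RESS of the weights $p(Y_{1:n}\mid x)^\beta$ is at least $1/2-o(1)$ for all $\beta\in[0,1]$, and their largest normalized value is at most $(2+o(1))/N$. Nevertheless $\bar\pi_n(*)\to1$ and $\bar Z_n/Z_n\to1/2$ in probability.
\item[(b)] There are two sequences of models satisfying \asref{as:model} for which the laws of $(\hat Z_n^1,\ldots,\hat Z_n^N)$ differ by $o(1)$ in total variation, while $\bar Z_n/Z_n$ tends to $1/2$ in one and to $1$ in the other.
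\item[(c)] If $q=\lambda/100$ with $\lambda$ fixed, then with probability at least $4/5-o(1)$ the monitor raises no alarm, $E_n=1-q+o(1)$, and $|\bar\pi_n(*)-\pi_n(*)|=\lambda/100+o(1)$.
\end{itemize}
\end{proposition}

By (a), the minimum in Corollary~\ref{cor:ress} can be replaced neither by the final RESS nor by a minimum over temperatures. For the very same particles, the corollary forces the RESS to fall to order $1/N$ somewhere along the data path. By (b), no function of the final importance weights can satisfy Corollary~\ref{cor:iff}. This includes tail index estimates such as that of \cite{PSIS}. Part (c) shows that a term of order $\lambda$ is needed in Theorem~\ref{thm:sound}.

The experiments in \cite{MMS2} found data tempering less stable than tempering, because of influential observations. Our results give a reason to prefer it nonetheless: its failures can be detected. The hybrid path of \cite{MMS2} moves the particles while an observation is partly tempered in. This violates \asref{as:sampler}(i) and is not covered here. An influential observation can instead be split at random into less informative ones \cite{thinning}. For example, let $Y\sim N(m(x),\sigma^2)$ with $\sigma$ known, and let $\xi\sim N(0,\sigma^2/4)$ be independent. Then $Y/2+\xi$ and $Y/2-\xi$ are conditionally independent observations that together give the same posterior, and our theorems apply to the longer sequence.

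\subsection{Unknown mixing times}
Suppose we have samplers indexed by $m=1,2,\ldots$, of increasing cost, each satisfying \asref{as:sampler}. Fix $\epsilon\in(0,1)$. At stage $m$, run the monitor on $N_m$ replicas of sampler $m$, where
\[
\delta_m=\frac1{4m(m+1)},\qquad\lambda_m=\frac{\epsilon\,\delta_m}{32},\qquad N_m=\big\lceil(500/\lambda_m)^2\big\rceil=\bigO(m^4\epsilon^{-2}).
\]
Compute $r_n$ with $\delta=\delta_m$ and $x_n=\log(16/\delta_m)$. Stop at the first stage with no alarm and $r_n\le\epsilon$, and return $\bar\pi_n(f)$ and $\bar Z_n$.

\begin{corollary}[Randomized approximation with unknown mixing times]\label{cor:scheme}
Assume \asref{as:model}. The probability that this procedure returns estimates with $|\bar\pi_n(f)-\pi_n(f)|>\epsilon$ or $|Z_n/\bar Z_n-1|>\epsilon$ is at most $1/4$. Suppose a run of sampler $m$ can be coupled to agree, except with probability $\eta$, with a run on the same data of a sampler that satisfies \asref{as:sampler} and $\E R_n^2\le2$. Then the procedure stops by stage $m$ with probability at least $3/4-N_m\eta$.
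\end{corollary}

To compare with \cite{MMS2}, suppose the chosen path always has at most $S$ steps, each with squared $L_2$ distance $D_s\le\cE^{-1}$. If the moves produce exact independent draws, a replica with $M$ particles has conditional second moment $\prod_s(1+(D_s-1)/M)$. This is at most $2$ once $M\ge2S/\cE$. Let $t$ be a number of transitions per move that suffices to couple a replica to this ideal one. If we list the pairs $(M,t)$ of powers of two in order of their product, we reach a suitable pair at a stage $m=\bigO(\log^2(Mt))$. Up to logarithmic factors, the procedure then uses as many transitions as $\epsilon^{-2}$ replicas tuned with full knowledge of the path and the mixing times. These quantities affect its running time but not the validity of its answer.

\section{Adaptive path selection}\label{sec:adaptive}
We now consider a single SMC run that chooses its own path, as in \cite{Chopin}. The times of its moves depend on its own particles, so it need not be unbiased, and a mixing assumption returns.

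\subsection{Adaptive data-tempered SMC}
Let $x$ be a static parameter with likelihoods $p_k(y\mid x)$, which may depend on $y_{1:k-1}$. Let $K_k$ be a $\pi_k$-invariant kernel determined by $y_{1:k}$. Fix $\cE\in(0,1)$, draw $N$ independent particles from the prior, and set $k_0=0$. Step $s$ is as follows.
\begin{itemize}
\item[(i)] Starting from equal weights, multiply the weights by $p_k(Y_k\mid x)$ for $k=k_{s-1}+1,k_{s-1}+2,\ldots$ until the RESS is below $\cE$ or $k=n$. Call this time $k_s$.
\item[(ii)] Resample multinomially, and apply $K_{k_s}^t$ to each particle independently.
\end{itemize}
The algorithm ends at the step $S$ with $k_S=n$, and returns the average $\hat f$ of $f$ over the particles.

\begin{assumption}\label{as:mix}
For each $k$, $\E\int\|K_k^t(x,\cdot)-\pi_k\|_{\mathrm{TV}}\,\pi_k(dx)\le\eta$.
\end{assumption}

This is the form of mixing used for standard SMC in \cite{LCV}. We need it only from a stationary start and only on average over the data.

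\begin{theorem}[Error bound for the unmodified RESS rule]\label{thm:adaptive}
Assume \asref{as:model} and \asref{as:mix}, and suppose $p_k(y\mid x)\le Bp_k(y\mid x')$ for all $k,y,x,x'$. If $N\ge4B^2/\cE$, then for every $f$, $\epsilon>0$ and integer $S_0\ge1$,
\[
\Pr\big(S\le S_0\ \text{ and }\ |\hat f-\pi_n(f)|>\epsilon\big)\le S_0\Big(\frac{B}{\sqrt{\cE N}}+2N\sqrt{n\eta}\Big)+2e^{-2N\epsilon^2}.
\]
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:adaptive}}
The proof is given in Appendix~\ref{app:adaptive}. Limit theorems for ESS-adaptive SMC appear in \cite{BJKT}. The finite sample bounds of \cite{MMS2} require weights bounded by one. They also require either a bound on the $L_4$ distance to every candidate, or an added test that the mean squared weight exceeds a constant $\mathcal C$. Consider binary outcomes with probabilities in $[1/B,1-1/B]$, with the likelihoods as weights. That test then admits at most $(B/2)\log(1/\mathcal C)$ observations per step, so the number of steps is linear in $n$.

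Theorem~\ref{thm:adaptive} places no limit on the size of a batch. It therefore covers the paths of logarithmic length seen in the experiments of \cite{MMS2}. In exchange it needs \asref{as:model} and a number of particles of order $S_0^2$.

\section{Conclusion}
For model-generated data, the weights of independent data-tempered runs determine whether their pooled estimates can be trusted. Theorem~\ref{thm:sound} turns the observed ESS into a finite sample error bound, and Theorem~\ref{thm:complete} shows that accurate samplers obtain such a bound. Neither result involves a mixing time or any property of the posterior. Proposition~\ref{prop:temper} shows that this is a feature of the path, which adds a consideration to path selection besides length.

Two questions remain. We use independent replicas, and we do not know whether the weights of the ancestral families within one run with multinomial resampling give the same guarantee. We also do not know how much of the theory survives when the likelihood is substantially misspecified.

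\begin{thebibliography}{99}\small
\bibitem{ADH} C. Andrieu, A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B} 72, 269--342.
\bibitem{AMS} J.-Y. Audibert, R. Munos and C. Szepesv\'ari (2009). Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.} 410, 1876--1902.
\bibitem{BJKT} A. Beskos, A. Jasra, N. Kantas and A. Thiery (2016). On the convergence of adaptive sequential Monte Carlo methods. \emph{Ann. Appl. Probab.} 26, 1111--1146.
\bibitem{ChanLai} H. P. Chan and T. L. Lai (2013). A general theory of particle filters in hidden Markov models and some applications. \emph{Ann. Statist.} 41, 2877--2904.
\bibitem{CD} S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\bibitem{Chopin} N. Chopin (2002). A sequential particle filter method for static models. \emph{Biometrika} 89, 539--551.
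\bibitem{CorDau} A. Corenflos and H.-D. Dau (2025). General coupling-based $f$-divergence diagnostics for Markov chain Monte Carlo. arXiv:2510.07559.
\bibitem{DelMoral} P. Del Moral (2004). \emph{Feynman--Kac Formulae}. Springer.
\bibitem{DDJ} P. Del Moral, A. Doucet and A. Jasra (2006). Sequential Monte Carlo samplers. \emph{J. R. Statist. Soc. B} 68, 411--436.
\bibitem{DG} G. Durham and J. Geweke (2014). Adaptive sequential posterior simulators for massively parallel computing environments. \emph{Adv. Econometrics} 34, 1--44.
\bibitem{EMD} V. Elvira, J. M\'iguez and P. M. Djuri\'c (2017). Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment. \emph{IEEE Trans. Signal Process.} 65, 1781--1794.
\bibitem{Foster} A. Foster, M. Jankowiak, M. O'Meara, Y. W. Teh and T. Rainforth (2020). A unified stochastic gradient approach to designing Bayesian-optimal experiments. \emph{AISTATS}.
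\bibitem{GAR} R. B. Grosse, S. Ancha and D. M. Roy (2016). Measuring the reliability of MCMC inference with bidirectional Monte Carlo. arXiv:1606.02275.
\bibitem{GGA} R. B. Grosse, Z. Ghahramani and R. P. Adams (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
\bibitem{HR} J. H. Huggins and D. M. Roy (2019). Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. \emph{Bernoulli} 25, 584--622.
\bibitem{KLW} A. Kong, J. S. Liu and W. H. Wong (1994). Sequential imputations and Bayesian missing data problems. \emph{J. Amer. Statist. Assoc.} 89, 278--288.
\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
\bibitem{LW} A. Lee and N. Whiteley (2018). Variance estimation in the particle filter. \emph{Biometrika} 105, 609--625.
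\bibitem{MMS1} J. Marion, J. Mathews and S. C. Schmidler (2023). Finite sample complexity of sequential Monte Carlo estimators. arXiv:1803.09365.
\bibitem{MMS2} J. Marion, J. Mathews and S. C. Schmidler (2025). Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.
\bibitem{Neal} R. M. Neal (2001). Annealed importance sampling. \emph{Statist. Comput.} 11, 125--139.
\bibitem{thinning} A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten (2024). Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.} 25.
\bibitem{PSIS} A. Vehtari, D. Simpson, A. Gelman, Y. Yao and J. Gabry (2024). Pareto smoothed importance sampling. \emph{J. Mach. Learn. Res.} 25.
\bibitem{VGS} V. Vovk, A. Gammerman and G. Shafer (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem{WLH} N. Whiteley, A. Lee and K. Heine (2016). On the role of interaction in sequential Monte Carlo algorithms. \emph{Bernoulli} 22, 494--529.
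\end{thebibliography}

\appendix
\section{Proof of Theorems}
Write $R_k^j=\hat Z_k^j/Z_k$ and $V_k=\bar Z_k/Z_k$. We implement the probes as follows. At every time $k$, each replica uses fresh random numbers to draw $A_k^j$ uniformly from $[0,1]$ and $Y_k^j\sim\hat p_k^j$. It probes with $Y_k^j$ if $A_k^j<W_{k-1}^j/\lambda$. Let $\F_k$ be the $\sigma$-field generated by $U^{1:N}$, $Y_{1:k}$ and the probe variables up to time $k$. Then $\tau$ is a stopping time for $(\F_k)$.

\subsection{The hidden replica}\label{app:hidden}
By \asref{as:sampler}(i), $\hat Z_n$ is a probability density in $y_{1:n}$ for each seed. By \asref{as:sampler}(ii) with $f=1$, these densities average to $Z_n$. We may therefore construct the data by drawing a further independent seed $U^0\sim\nu$ and then drawing $Y_k\sim\hat p_k(\,\cdot\mid U^0,Y_{1:k-1})$ for $k=1,\ldots,n$. The data and the visible replicas then have the joint law required by \asref{as:model}. By Bayes' rule,
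\begin{equation}\label{eq:bayes}
\Pr(U^0\in du\mid\F_k)=\frac{\hat Z_k(u,Y_{1:k})}{Z_k}\,\nu(du).
\end{equation}

Give replica $0$ probe variables of its own. The \emph{enlarged monitor} is the same monitor applied to replicas $0,\ldots,N$, with the same threshold and probe variables. Write $\tW_k^j=\hat Z_k^j/\sum_{i=0}^N\hat Z_k^i$ for its weights and $\sigma$ for its alarm time. The denominator is almost surely positive because $\hat Z_k^0$ is.

Deleting a replica can only increase the normalized weights of the others, on both real and simulated observations. Hence
\begin{equation}\label{eq:monotone}
\text{if a visible replica raises the enlarged alarm at time $k$, then $\tau\le k$.}
\end{equation}

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:sound}, $\Pr(\sigma<\tau)\le\kappa\lambda$.
\end{lemma}

\begin{proof}
By symmetry the probability is unchanged if the hidden replica has a uniformly random index $I\in\{0,\ldots,N\}$. Thus replica $I$ generates the data, and $\tau$ is computed from the other $N$ replicas. Let $\G_k$ be generated by all $N+1$ seeds, $Y_{1:k}$, and all probe variables up to time $k$. Let $\G_k^-$ be the same without $Y_k$. Neither contains $I$. The probe variables carry no information about $I$, so Bayes' rule gives
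\begin{equation}\label{eq:index}
\Pr(I=j\mid\G_k)=\tW_k^j,\qquad\Pr(I=j\mid\G_k^-)=\tW_{k-1}^j .
\end{equation}
On the event $\{\sigma\ge k\}\in\G_{k-1}$, every $\tW_{k-1}^j$ is at most $\lambda$. For $k=1$ this uses $\lambda\ge1/N$.

\emph{Plain monitor.} On $\{\sigma=k\}$, let $J$ be the smallest index with $\tW_k^J>\lambda$. By \asref{as:ratio}, $\tW_k^J\le B\tW_{k-1}^J\le B\lambda$. If also $\tau>k$, then $I=J$ by \eqref{eq:monotone}. So \eqref{eq:index} gives $\Pr(\sigma=k<\tau)\le B\lambda\Pr(\sigma=k)$. Summing over $k$ proves the claim.

\emph{Monitor with probes.} Let $\Gamma_k\in\G_k^-$ be the event that $\sigma=k$ and the enlarged alarm is raised by a probe. On $\Gamma_k$, let $J$ be the smallest index whose probe raises it. As before, $\tau>k$ forces $I=J$, so
\begin{equation}\label{eq:case1}
\Pr(\Gamma_k,\ \tau>k)\le\E\big[\one_{\Gamma_k}\tW_{k-1}^J\big]\le\lambda\Pr(\Gamma_k).
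\end{equation}
On the rest of $\{\sigma=k<\tau\}$, no probe raises the enlarged alarm at time $k$, and $\tW_k^I>\lambda$ by \eqref{eq:monotone}. Condition on $\G_{k-1}$, on the event $\{\sigma\ge k\}$. Let $h_j$ be the probability that an observation drawn from $\hat p_k^j$ gives replica $j$ an enlarged weight above $\lambda$. The probes raise the alarm independently, with probabilities $a_j=\tW_{k-1}^jh_j/\lambda\in[0,1]$, and they are independent of $(I,Y_k)$. The event $\tW_k^I>\lambda$ has probability $\sum_j\tW_{k-1}^jh_j=\lambda\sum_ja_j$. This case therefore has conditional probability at most
\[
\lambda\Big(\sum_ja_j\Big)\prod_j(1-a_j)\le\lambda\Big(1-\prod_j(1-a_j)\Big)=\lambda\Pr(\Gamma_k\mid\G_{k-1}).
\]
The inequality holds because $(1+\sum_ja_j)\prod_j(1-a_j)\le\prod_j(1-a_j^2)\le1$. Together with \eqref{eq:case1} this gives $\Pr(\sigma=k<\tau)\le2\lambda\Pr(\Gamma_k)$. The events $\Gamma_k$ are disjoint, so the sum over $k$ is at most $2\lambda$.
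\end{proof}

\subsection{Proof of Theorem~\ref{thm:sound}}\label{app:sound}
We use the empirical Bernstein inequality of \cite[Theorem 1]{AMS}, with the empirical variance bounded by the empirical second moment. If $X_1,\ldots,X_N$ are i.i.d.\ with values in an interval of length $c$, then with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:bernstein}
\Big|\sum_j(X_j-\E X_j)\Big|\le\sqrt{2x\textstyle\sum_jX_j^2}+3cx .
\end{equation}
We also need to know that a sum with no dominant term is rarely much larger than its mean.

\begin{lemma}\label{lem:upper}
Let $v_1,\ldots,v_N\ge0$ be independent, and suppose $V=\sum_jv_j$ has mean $1$. If $x\ge1$ and $13\lambda x\le1$, then $\Pr(V>2,\ \max_jv_j\le\lambda V)\le2e^{-x}$.
\end{lemma}

\begin{proof}
Let $c_i=\lambda2^{i+1}$ for $i\ge1$. If $2^i<V\le2^{i+1}$ and $\max_jv_j\le\lambda V$, then $\sum_j\min(v_j,c_i)>2^i$. By the Chernoff bound, a sum of independent $[0,c]$-valued variables with mean at most $1$ exceeds $s>1$ with probability at most $\exp\{-(s\log s-s+1)/c\}$. Here the exponent is
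\[
\frac{i\log2-1+2^{-i}}{2\lambda}\ge\frac{0.19\,i}{2\lambda}\ge ix .
\]
Summing $e^{-ix}$ over $i\ge1$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
We first bound the posterior mass carried by seeds that would outweigh the visible replicas. Define
\[
m_k(c)=\E\big[R_k^1\one\{R_k^1>Nc\}\mid Y_{1:k}\big],\qquad T_k=m_k\Big(\frac{\lambda V_k}{1-\lambda}\Big).
\]
The event $\tW_k^0>\lambda$ is the event $R_k^0>N\lambda V_k/(1-\lambda)$. So \eqref{eq:bayes} gives $T_k=\Pr(\tW_k^0>\lambda\mid\F_k)$. Put $\gamma=2\kappa\lambda/\delta$, and let $\zeta$ be the first $k\le n$ with $k<\tau$ and $T_k>\gamma$, or $\infty$ if there is none. This is a stopping time, so by Lemma~\ref{lem:key},
\[
\gamma\Pr(\zeta\le n)\le\sum_k\E\big[\one\{\zeta=k\}T_k\big]=\Pr\big(\zeta\le n,\ \tW_\zeta^0>\lambda\big)\le\Pr(\sigma<\tau)\le\kappa\lambda .
\]
Hence with probability at least $1-\delta/2$,
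\begin{equation}\label{eq:hiddenmass}
T_k\le\gamma\quad\text{for all }k\le n\text{ with }k<\tau .
\end{equation}

Next we control the remaining seeds. Fix $k$ with $13\lambda x_k\le1$; for other $k$ we have $r_k>1$ and there is nothing to prove. Write $x=x_k$. Since $x\ge\log16$ we have $\lambda\le1/36$, so $c=2\lambda/(1-\lambda)$ satisfies $6c\le13\lambda$.

Condition on $Y_{1:k}$, and put $v_j=R_k^j/N$, $V=V_k$ and $g_j=\hat\pi_k^j(f)-\pi_k(f)$. The pairs $(v_j,g_j)$ are i.i.d. By \asref{as:sampler}(ii), $\sum_jv_j$ has mean $1$ and $\sum_jv_jg_j$ has mean $0$. Consider the truncated variables $v_j\one\{v_j\le c\}$ and $v_jg_j\one\{v_j\le c\}$. Each takes values in an interval of length $c$, and truncation changes the mean of each sum by at most $m_k(c)$. Apply \eqref{eq:bernstein} to both, and apply Lemma~\ref{lem:upper}. The three exceptional events have total probability at most $8e^{-x_k}$, and these bounds sum over $k$ to at most $\delta/2$.

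Suppose that none of these events occurs, that \eqref{eq:hiddenmass} holds, and that $k<\tau$. Then $\max_jv_j\le\lambda V$, so $V\le2$. It follows that no $v_j$ is truncated, and that $m_k(c)\le T_k\le\gamma$ because $m_k$ is nonincreasing. Since $\sum_jv_j^2=V^2/(NE_k)$, we obtain
\[
\max\Big\{|V-1|,\ \Big|\sum_jv_jg_j\Big|\Big\}\le aV+b,\qquad a=\sqrt{\frac{2x}{NE_k}},\quad b=3cx+\gamma .
\]
Note that $a+2b\le r_k$. If $r_k\le1$, then $V\ge(1-b)/(1+a)\ge1/2$. Dividing by $V$ shows that $|1/V-1|$ and $|\sum_jv_jg_j|/V$ are both at most $a+2b$. These are the two errors in the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
By \asref{as:sampler}(i), each $R_k^j$ is a nonnegative supermartingale for $(\F_k)$. By \asref{as:sampler}(ii) its mean is constant, so it is a martingale, and so is $V_k$. Let $Q$ be the law under which the data are generated by a uniformly chosen \emph{visible} replica $I\in\{1,\ldots,N\}$. Then $Q$ has density $V_k$ with respect to $\Pr$ on $\F_k$, and $Q(I=j\mid\F_k)=W_k^j$.

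\emph{Alarms under $Q$.} Let $q_k=Q(\tau\ge k,\ W_k^I>\lambda)$. If the update raises the alarm at time $k$, then $W_k^I>\lambda$ with conditional probability greater than $\lambda$. Such an alarm therefore has probability at most $q_k/\lambda$. Define $h_j$ as in Lemma~\ref{lem:key}, now with the visible weights. An alarm by a probe at time $k$ has probability at most
\[
\E_Q\Big[\one\{\tau\ge k\}\sum_jW_{k-1}^jh_j/\lambda\Big]=q_k/\lambda .
\]
The events defining the $q_k$ are disjoint, since each implies $\tau=k$. Hence
\begin{equation}\label{eq:Qalarm}
Q(\tau\le n)\le\frac2\lambda\,Q\Big(\max_kW_k^I>\lambda\Big).
\end{equation}

\emph{The first bound.} Let $\Delta=\psi(a)+a/N$. We may assume $a\le\lambda N/4$, since otherwise $20\Delta/\lambda>1$. Let $V'=N^{-1}\sum_jR_n^j\one\{R_n^j\le a\}\le V_n$. Given the data, $V'$ has variance at most $a/N$ and mean $1-\psi_Y(a)$, where $\psi_Y\le1$ is the conditional version of $\psi$. So $\E(1-V_n)_+^2\le\E(1-V')^2\le\Delta$. Let $D=\{\min_kV_k\le1/2\}$. Doob's inequality for the submartingale $(1-V_k)_+^2$, and optional stopping at the first time $V_k\le1/2$, give
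\[
\Pr(D)\le4\Delta,\qquad Q(D)\le\tfrac12\Pr(D)\le2\Delta .
\]
Off $D$, the inequality $W_k^I>\lambda$ implies $R_k^I>\lambda N/2$. Let $H=\{\max_kR_k^1>\lambda N/2\}$, and let
\[
p=Q\Big(\max_kR_k^I>\lambda N/2\Big)=\E[R_n^1\one_H].
\]
Doob's inequality gives $\Pr(H)\le2p/(\lambda N)$. Hence $p\le\psi(a)+a\Pr(H)\le\psi(a)+p/2$, and $p\le2\Delta$. Now \eqref{eq:Qalarm} gives $Q(\tau\le n)\le8\Delta/\lambda$. Since $V_n>1/2$ off $D$,
\[
\Pr(\tau\le n)\le\Pr(D)+2Q(\tau\le n)\le20\Delta/\lambda .
\]

\emph{The second bound.} Condition on the data. Let $v_j=R_n^j/N$, let $\varepsilon_Y$ be the conditional mean of $|V_n-1|$, and fix $c\in[4/N,1]$. First,
\[
\psi_Y(2N)\le2\sum_j\E(v_j-1)_+\le2\E(V_n-1)_+=\varepsilon_Y .
\]
Next let $s=N\Pr(v_1>c)$, so that $cs\le1$, and let $v_j'$ be independent copies of the $v_j$. Markov's inequality gives $\Pr(v_j'\le c/2)\ge1/2$, so $|v_j-v_j'|>c/2$ with probability at least $s/(2N)$. The differences $v_j-v_j'$ are independent and symmetric. Conditioning on their absolute values and averaging over all signs except that of the largest gives
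\[
2\varepsilon_Y\ge\E\Big|\sum_j(v_j-v_j')\Big|\ge\E\max_j|v_j-v_j'|\ge\frac c2\big(1-e^{-s/2}\big)\ge\frac{c^2s}{6}.
\]
The last step uses $s\ge cs$ and $1-e^{-u/2}\ge u/3$ on $[0,1]$. Thus $\psi_Y(cN)\le\psi_Y(2N)+2s\le25\varepsilon_Y/c^2$. Averaging over the data gives $\psi(cN)\le25\varepsilon_N/c^2$.

Take $c=4\max(\varepsilon_N^{1/3},1/N)$. If $c>1$ the claim is trivial. Otherwise $a=cN$ gives $\Delta\le6(\varepsilon_N^{1/3}+1/N)$, and the first bound completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $V_n\to1$ in probability, then $\varepsilon_N=2\E(1-V_n)_+\to0$, and Theorem~\ref{thm:complete} applies. Conversely, on $\{\tau>n\}$ we have $NE_n\ge1/\lambda$. So $r_n\le\sqrt{2\lambda x_n}+13\lambda x_n+4\kappa\lambda/\delta$ with $x_n=\log(16/\delta)$. For fixed $\delta$ this is arbitrarily small when $\lambda$ is small, and Theorem~\ref{thm:sound} gives $V_n\to1$ in probability.
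\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
As in \cite{MMS1}, we couple the algorithm to an ideal one. The ideal algorithm runs on the same data and replaces step (ii) by $N$ independent draws from $\pi_{k_s}$. By Hoeffding's inequality its error exceeds $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$.

Let $\phi_k(x)=\|K_k^t(x,\cdot)-\pi_k\|_{\mathrm{TV}}$. While the two algorithms agree, couple each move maximally with an exact draw. Given the weighted particles $(x^j,W^j_{k_s})$ at the end of step $s$(i), they separate at that step with probability at most
\[
\xi_s=\min\Big\{1,\ N\sum_jW_{k_s}^j\phi_{k_s}(x^j)\Big\}.
\]
Set $\xi_s=0$ for $s>S$. It suffices to prove that $\E\xi_s\le B\lambda+2N\sqrt{n\eta}$ in the ideal algorithm, where $\lambda=(\cE N)^{-1/2}$.

Condition on the history of the ideal algorithm up to time $k_{s-1}<n$, just before its new particles are drawn. The later data follow the posterior predictive distribution. The new particles are $N$ replicas of the sampler with seed $x\sim\pi_{k_{s-1}}$ and $\hat p_k=p_k(\cdot\mid x)$. So \asref{as:model}--\asref{as:ratio} hold for this conditional problem, with $R_k^j=(d\pi_k/d\pi_{k_{s-1}})(x^j)$. Add a hidden replica, and let $\tau$ and $\sigma$ be the alarm times of the plain monitor and its enlargement.

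A weight above $\lambda$ makes the RESS smaller than $\cE$, so $k_s\le\tau$. By Lemma~\ref{lem:key}, $\sigma\ge\tau$ with probability at least $1-B\lambda$. In that case
\[
\tW_{k_s}^0\le B\tW_{k_s-1}^0\le B\lambda\le1/2,
\]
which gives $R_{k_s}^0\le NV_{k_s}$. The hidden replica generates the data, so $1/R_k^0$ is a nonnegative supermartingale started at $1$, for the filtration that includes $U^0$. Hence $\Pr(\min_kR_k^0<N\gamma)\le N\gamma$ for every $\gamma>0$, and
\[
\Pr(V_{k_s}<\gamma)\le B\lambda+N\gamma .
\]
On $\{V_{k_s}\ge\gamma\}$ we have
\[
\xi_s\le\frac1\gamma\sum_{k>k_{s-1}}\sum_jR_k^j\phi_k(x^j).
\]
Given the history and the data, each term $R_k^j\phi_k(x^j)$ has mean $\pi_k(\phi_k)$. Removing the conditioning and using \asref{as:mix} gives $\E\xi_s\le B\lambda+N\gamma+Nn\eta/\gamma$. Optimizing over $\gamma$ completes the proof. \qed

\section{Examples}\label{app:examples}

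\subsection{Data-tempered SMC satisfies \asref{as:sampler}}\label{app:unbiased}
Let $\hat\pi_{k-1}$ be the weighted empirical measure of the particles before $y_k$ is read. Then $\hat p_k(y)=\int p_k(y\mid x)\,\hat\pi_{k-1}(dx)$ is a probability density, which gives (i). If $\hat Z_k=0$, the run may be continued arbitrarily.

For (ii), fix the data and the pilot's seed, and suppose that $\hat Z_{k-1}\hat\pi_{k-1}$ has mean $Z_{k-1}\pi_{k-1}$. This holds for $k=1$. Reweighting multiplies the random measure by $p_k(y_k\mid\cdot)$, so its mean becomes $Z_k\pi_k$. Unbiased resampling preserves its conditional mean, even when triggered by the replica's own weights. A move by a $\pi_k$-invariant kernel that does not depend on the replica's seed preserves the mean $Z_k\pi_k$. Induction on $k$ gives (ii).

\subsection{Proof of Proposition~\ref{prop:temper}}
A replica at $*$ has $R_n=1$. For a uniform draw from the cube, $R_n$ is a product of $n$ independent factors, each equal to $3/2$ or $1/2$ with equal probability. Hence $\E\sqrt{R_n}\le0.97^n\le N^{-3}$ for such a draw. By Markov's inequality, with probability at least $1-1/N$ every replica in the cube has $R_n\le N^{-2}$. The number $N_*$ of replicas at $*$ satisfies $N_*/N\to1-q$. Therefore $\bar\pi_n(*)\to1$, $V_n\to1-q$ and $E_n\to1-q$ in probability.

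(a) On the event above, all the weights $(R_n^j)^\beta$ are at most $1$, and $N_*$ of them equal $1$. So their ESS is at least $\sum_j(R_n^j)^\beta\ge N_*$, and their largest normalized value is at most $1/N_*$.

(b) For the first model, take $q=1/2$ and remove the noise, so that $Y_k=x_k$ on the cube. Here $Z_n=2^{-n}$. For the second, let $x$ be a fair bit, let $Y_1$ consist of $x$ and an independent fair bit, and let $Y_2,\ldots,Y_n$ be fair bits. Here $Z_n=2^{-n-1}$. In the second model the $\hat Z_n^j$ are i.i.d.\ and uniform on $\{0,2^{-n}\}$. In the first they have the same law up to total variation $N2^{-n}$. In both, $2^n\bar Z_n\to1/2$ in probability.

(c) Only replicas in the cube can have $R_n>1$, so $\psi(1)\le q$. Theorem~\ref{thm:complete} gives $\Pr(\tau\le n)\le20(q+1/N)/\lambda=1/5+o(1)$. The other claims were shown above. \qed

\subsection{Proof of Corollary~\ref{cor:scheme}}
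The first claim follows from Theorem~\ref{thm:sound} and $\sum_m\delta_m=1/4$.

For the second, the coupling lets us assume $\E R_n^2\le2$ at a cost of $N_m\eta$ in probability. Drop the index $m$. We have $\psi(a)\le2/a$, so Theorem~\ref{thm:complete} with $a=\sqrt{2N}$ gives
\[
\Pr(\tau\le n)\le\frac{40\sqrt2}{\lambda\sqrt N}\le0.12 .
\]
Chebyshev's inequality gives $\Pr(V_n<1/2)\le4/N$, and Markov's inequality gives $\Pr(N^{-1}\sum_j(R_n^j)^2>20)\le0.1$. So with probability at least $3/4$ there is no alarm and $E_n\ge1/80$.

Since $\delta\le1/8$, we have $13x_n\le8/\delta$. The last two terms of $r_n$ therefore sum to at most $16\lambda/\delta=\epsilon/2$. The first term is at most $\lambda\sqrt{160x_n}/500\le\epsilon/2$. Hence $r_n\le\epsilon$, and the procedure stops at this stage if it has not stopped before. \qed

\end{document}
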